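# Tight Limits on Entanglement Criteria: Observables and Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An entanglement criterion has two costs: the number $M$ of observables it reads, and the number $T$ of copies needed to confirm that it is violated. We study both for a random state of a $d$-dimensional bipartite system with a $k$-dimensional environment. We prove that $M=\Theta(k^{4/3})$ observables are necessary and sufficient for detection, with no logarithmic factors and no dependence on $d$. The best previous lower bound was $\tilde\Omega(k)$. We then prove that every criterion needs $T=\Omega(dk/M)$ copies, even with unlimited quantum memory and a full description of the target state. For a known target, this trade-off is attained from $M=\Theta(k^{4/3})$ up to full tomography. Hence no criterion is cheap in both senses. The main tool is a sharp bound on the Gaussian width of the witnesses that lie in an arbitrary subspace of observables. For $K$ parties, the exponent $4/3$ becomes $2K/(2K-1)$.

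---

**Introduction.** Most experiments certify entanglement by estimating a list of expectation values and checking that no separable state could have produced them [1]. A rule of this kind is an entanglement criterion (EC). A criterion that detects every entangled state needs a tomographically complete list [2]. The useful question is therefore how short the list can be if only typical states must be detected.

The standard model of a typical state is the marginal of a random pure state of a system and its environment. With dimensions $d$ and $k$, this marginal is entangled up to $k\approx d^{3/2}$ [3]. The positive partial transposition (PPT) criterion fails already at $k\approx4d$ [4], and its moment relaxations fail earlier [5]. A single witness succeeds with probability exponentially small in $k$ [6, 7]. Liu, Liu, Chen and Ma proved a limitation that covers all criteria: at least $\tilde\Omega(k)$ observables are needed [7]. To our knowledge, this bound has been neither improved nor matched.

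Liu and Wei then pointed out that a short list need not give a cheap entanglement detection protocol (EDP) [8]. The SWAP witness alone detects a constant fraction of random pure states, but they estimate that resolving its sign takes about $d$ copies. They also prove that the optimal single-copy protocol for their pure-state task uses $\Theta(d^{1/4})$ copies. Later work has developed such bounds for product testing [9, 10]. Two questions remain. How many observables does the best criterion need? Is the large cost of SWAP special to that witness, or must every economical criterion pay it?

In this work, we answer both. The optimal number of observables is $\Theta(k^{4/3})$, so the limitation of Ref. [7] falls short by a power of $k$. Moreover, the number of observables times the number of copies is at least of order $dk$ for every criterion. One family of criteria attains both bounds.

**Criteria and Their Costs.** We consider $\mathcal H_d=\mathbb C^{\sqrt d}\otimes\mathbb C^{\sqrt d}$ and use the setting of Refs. [7, 8].

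**Definition 1.** An EC with $M$ observables is a function
$$C(\rho)=f\big(\operatorname{Tr}O_1\rho,\dots,\operatorname{Tr}O_M\rho\big)$$
that is nonnegative on all separable states. The Hermitian operators $O_i$ are fixed in advance and may be nonlocal, and $f$ is arbitrary. The EC detects $\rho$ if $C(\rho)<0$.

**Definition 2.** The distribution $\pi_{d,k}$ is the law of the marginal on $\mathcal H_d$ of a Haar-random pure state in $\mathcal H_d\otimes\mathbb C^k$. The detection probability of an EC is $\Pr_{\rho\sim\pi_{d,k}}[C(\rho)<0]$.

The distribution $\pi^*_{d,k}$ of Ref. [8] mixes $\pi_{d,k}$ equally with product states. Using it would halve every detection probability.

**Fact 1** ([7])**.** An EC with constant detection probability has $M=\tilde\Omega(k)$.

To assign a sample complexity to an EC, we ask how many copies are needed to confirm a violation.

**Definition 3.** The copy cost $T_C(\rho)$ is the least $T$ for which some measurement on $T$ copies satisfies:

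1. Completeness: it accepts $\rho^{\otimes T}$ with probability at least $2/3$.
2. Soundness: it accepts $\sigma^{\otimes T}$ with probability at most $1/3$ whenever $C(\sigma)\ge0$.

If there is no such $T$, the cost is infinite.

The measurement may be collective and may depend on $\rho$. A lower bound on $T_C$ therefore applies to every way of testing the criterion.

**Optimal Number of Observables.** Our main result replaces Fact 1 by a tight statement.

**Theorem 1.** There are universal constants $c_1,c_2>0$ such that the following hold for all $d$ and $k$.

(i) Every EC with $M\le c_1k^{4/3}$ has detection probability at most $e^{-c_1k}$.

(ii) If $c_2k^{4/3}\le d^2$, some EC with $M\le c_2k^{4/3}$ has detection probability at least $0.99$.

The condition in (ii) is $k=O(d^{3/2})$. Up to a constant, this is the whole range in which the state is typically entangled, as one sees by taking $M=d^2$ in (i). The proofs are in Appendices C and E, and we describe the ideas here.

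Part (ii) follows easily from the threshold of Aubrun, Szarek and Ye [3]. Each party keeps $\ell=\Theta(k^{1/3})$ levels. The resulting block is still typically entangled, and $\ell^4$ observables determine it. For large $k$ this block is typically PPT, since $\ell^2\ll k$ [4]. Thus the criterion works by detecting *bound entanglement* in a small corner of the state, even when the full state violates the PPT criterion. Applying the PPT criterion to a block would take order $k^2$ observables.

The substance of the theorem is part (i): no other choice of observables does better. Let $V$ be the real span of $\mathbb I,O_1,\dots,O_M$, and set
$$\mathcal W_V=\{W\in V:\ \operatorname{Tr}W\le1,\ \operatorname{Tr}W\sigma\ge0\text{ for all separable }\sigma\}.$$
A state can be detected only if some $W\in\mathcal W_V$ is negative on it. We show that this is unlikely unless $k$ is at most of order $w(\mathcal W_V)^2+M^{3/4}$. Here
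$$w(\mathcal W_V)=\mathbb E\sup_{W\in\mathcal W_V}\operatorname{Tr}(GW)$$
is the Gaussian width, and $G$ is a standard Gaussian vector in $V$.

The separable ball of Gurvits and Barnum [11] gives $w^2\le\dim V$, which corresponds to Fact 1. The volume and width of full cones of witnesses and of nonnegative forms have been studied before [3, 12, 13]. We need a bound for every section, with no symmetry available.

**Theorem 2.** Every $m$-dimensional real space $V$ of Hermitian operators on $\mathcal H_d$ satisfies $w(\mathcal W_V)=O(m^{3/8})$, uniformly in $d$.

The proof, in Appendix B, treats $G$ as a tensor with four slots. Insert random vectors into three slots. This leaves a Gaussian vector in the fourth, which we split into directions of variance above and below $m^{3/4}$. Positivity of $W$ on product vectors bounds the contribution of the low-variance part by $O(m^{3/8})$. There are only about $m^{1/4}$ high-variance directions. After all four slots have been treated, the remainder has total variance about $(m^{1/4})^4$. A suitable choice of constants makes this $m/2$, and we iterate.

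**Trade-off between Observables and Copies.** We now turn to the second cost.

**Theorem 3.** Let $\rho\sim\pi_{d,k}$.

(i) For every EC with $M$ observables and every $u>0$, with probability at least $1-3e^{-u}$,
$$T_C(\rho)\ge\frac{dk}{1800\,(M+1+u)}.$$

(ii) If $c_2k^{4/3}\le M\le d^2$, some EC with at most $M$ observables has $T_C(\rho)=O(1+dk/M)$ with probability at least $0.99$. Single-copy measurements suffice.

For (i), Appendix D finds a state that agrees with $\mathbb I/d$ on all $M$ observables and has fidelity $1-O(M/dk)$ with $\rho$. The criterion cannot detect this state, and distinguishing it from $\rho$ takes $\Omega(dk/M)$ copies. For (ii), Appendix E adds several local blocks of $\rho$ and tests their sum.

At $k=M=1$, the theorem shows that every single-observable criterion costs $\Omega(d)$ copies, so the behavior of SWAP is unavoidable. More generally, a criterion whose number of observables is polynomial in the number of qubits has exponential copy cost.

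The two theorems also constrain protocols that are not presented as tests of a criterion.

**Corollary 1.** Suppose an EDP measures $T$ copies one at a time, choosing adaptively from a fixed menu of POVMs with $M$ outcomes in total. Suppose it reports entanglement with probability at most $1/3$ on every separable state, and with probability at least $2/3$ on average over $\pi_{d,k}$. Then $M=\Omega(k^{4/3})$ and $MT=\Omega(dk)$.

This is consistent with the $O(d^{1/4})$-copy protocol of Ref. [8]. That protocol is required to be sound only on the pure states drawn from $\pi^*_{d,1}$.

**Discussion.** Below order $k^{4/3}$ observables, no amount of data reveals the entanglement of a typical state. Above that order, the optimal copy cost is $\Theta(1+dk/M)$. Appendix F states the corresponding results for any fixed number of parties.

The observables must be fixed in advance, as in Fact 1, and this assumption cannot be removed. Appendix F shows that two adaptive rounds with $O(k)$ observables suffice when $k$ is at most a small multiple of $d$. Together with Theorem 1, this proves a polynomial advantage for adaptive criteria.

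Two limitations should be stated. The measurement in Theorem 3(ii) uses the description of the target. For an unknown target the lower bound still holds, but we do not determine the optimal number of copies. Also, our criteria involve a separability problem, which we do not claim can be solved efficiently. It would be interesting to know whether every criterion with $O(k^{4/3})$ observables must detect some PPT entangled states.

## Appendix A: Notations and Auxiliary Lemmas

We prove everything for $K\ge2$ parties. From here on, $\mathcal H_d=(\mathbb C^n)^{\otimes K}$, "separable" means fully separable, and
$$q=2K,\qquad \gamma=\frac q{q-1}.$$
The main text is the case $K=2$, $\gamma=4/3$. Constants, including those implied by $\lesssim$, depend only on $K$. We write $\|\cdot\|$ for the operator or vector norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

We realize $\rho\sim\pi_{d,k}$ as $ZZ^\dagger/\|Z\|_2^2$. Here $Z$ is a $d\times k$ matrix of independent standard complex Gaussians.

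We use the following standard results [14–16].

* *Concentration.* A 1-Lipschitz function of $Z$ exceeds its mean by $t$ with probability at most $e^{-t^2}$. The $t$-neighborhood of a set of probability at least $1/2$ has probability at least $1-e^{-t^2}$.
* *Singular values.* For $a\le b$, the singular values of an $a\times b$ standard complex Gaussian matrix lie within $O(\sqrt a+t)$ of $\sqrt b$, with probability at least $1-2e^{-t^2}$.
* *Sudakov–Fernique.* Increasing the variances of the increments of a centered Gaussian process cannot decrease its expected supremum.
* *Majorizing measures.* A bounded Euclidean set $\mathcal S$ has subsets $\mathcal S_j$ with $|\mathcal S_j|\le2^{2^j}$ and $\sup_{x\in\mathcal S}\sum_{j\ge0}2^{j/2}\operatorname{dist}(x,\mathcal S_j)\lesssim w(\mathcal S)$.
* *Moment equivalence.* A polynomial $p$ of degree at most $q$ in Gaussian variables satisfies $\mathbb E|p|^2\lesssim(\mathbb E|p|)^2$.

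**Lemma 1.** If $W$ is nonnegative on separable states, then $W$ and all its partial traces have Hilbert–Schmidt norm $\lesssim\operatorname{Tr}W$.

*Proof.* Let $a$ be a tensor product of $K$ independent standard complex Gaussian vectors. The polynomial $p=\langle a|W|a\rangle$ is nonnegative and has mean $\operatorname{Tr}W$. Wick's formula gives $\mathbb Ep^2=\sum_{S\subseteq[K]}\|\operatorname{Tr}_SW\|_2^2$. Apply moment equivalence. ∎

A *$\tau$-Gaussian* in a real Hilbert space is a random vector $Ag$, where $g$ is a finite-dimensional standard real Gaussian vector, $\|A\|\le1$ and $\|A\|_2^2\le\tau$. Its image under a contraction is again a $\tau$-Gaussian.

**Lemma 2.** Let $X,Y$ be real random matrices with the same number of columns. Suppose both are $\tau$-Gaussians built from the same $g$. If $P$ is an orthogonal projector of rank at most $m$ on the space of matrices, then
$$\mathbb E\big\|P(XY^{\mathsf T}-\mathbb EXY^{\mathsf T})\big\|_2^2\le8\tau\sqrt m .$$

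*Proof.* Each coordinate of $XY^{\mathsf T}$ is a quadratic form $g^{\mathsf T}Qg$, with variance at most $2\|Q\|_2^2$. So the left side is at most $2\,\mathbb E\|P(XY'^{\mathsf T})\|_2^2$, where $Y'$ is an independent copy of $Y$.

Let $\Pi$ project onto the eigenspaces of $\Sigma=\mathbb EX^{\mathsf T}X$ with eigenvalue above $\sqrt m$. Its rank is at most $\tau/\sqrt m$. On the complement,
$$\mathbb E\|X\Pi^\perp Y'^{\mathsf T}\|_2^2=\mathbb E\operatorname{Tr}(Y'\Pi^\perp\Sigma\Pi^\perp Y'^{\mathsf T})\le\tau\sqrt m.$$
Both $X$ and $Y'$ have covariance at most the identity. Hence, for $\|B\|_2=1$,
$$\mathbb E\langle B,X\Pi Y'^{\mathsf T}\rangle^2\le\mathbb E\|BY'\Pi\|_2^2\le\operatorname{rank}\Pi .$$
Summing over an orthonormal basis of the range of $P$ gives $\mathbb E\|P(X\Pi Y'^{\mathsf T})\|_2^2\le\tau\sqrt m$. The triangle inequality finishes the proof. ∎

## Appendix B: Gaussian Width of Witnesses in a Subspace

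**Theorem 2** ($K$ parties)**.** If $\dim V=m$, then $w(\mathcal W_V)^2\lesssim m^{1-1/q}$.

Separating a few influential directions from the rest is a familiar idea for Gaussian polynomials; see, for example, Ref. [17]. Here the directions depend on the point at which the tensor is evaluated.

*Proof.* We first pass to real tensors. A Hermitian form on $\mathbb C^n$ is a real symmetric form on $\mathbb R^{2n}$. This identification doubles traces and Hilbert–Schmidt inner products. Apply it to every party and divide by $2^K$. Each $W\in\mathcal W_V$ becomes a tensor $F\in\mathcal T=(\mathbb R^{2n})^{\otimes q}$, which we view as a $q$-linear form. It is symmetric in each pair of slots $(2j-1,2j)$, and
$$F(y_1,y_1,\dots,y_K,y_K)\ge0,\qquad \mathbb E\,F(y_1,y_1,\dots,y_K,y_K)\le1. \tag{1}$$
The first inequality holds for all vectors. In the second, the $y_j$ are independent standard Gaussians.

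Let $\mathcal F$ be the set of these tensors. It spans at most $m$ dimensions and has bounded norm by Lemma 1. Define
$$\omega(\tau)=\sup_G\ \mathbb E\sup_{F\in\mathcal F}\langle F,G\rangle,$$
where $G$ ranges over $\tau$-Gaussians in $\mathcal T$. Then $w(\mathcal W_V)\lesssim\omega(m)$ and $\omega(\tau)\lesssim\sqrt\tau$. We will prove
$$\omega(\tau)\le\omega(\tau/2)+O\big(\tau^{(1-1/q)/2}+\tau^{1/4}m^{1/8}\big). \tag{2}$$
Summing over $\tau=m,m/2,\dots$ gives $\omega(m)\lesssim m^{(1-1/q)/2}+m^{3/8}$. Since $q\ge4$, the theorem follows.

*Treating one slot.* Fix a $\tau$-Gaussian $G=Ag$ and a number $\lambda>0$. We describe the construction for slot $q$. The other slots are handled by relabeling.

Let $x=(x_1,\dots,x_{q-1})$ consist of independent standard Gaussians in $\mathbb R^{2n}$, independent of $g$. The map
$$(\iota U)(x)=U(x_1,\dots,x_{q-1},\cdot)$$
is an isometry from $\mathcal T$ into the space $L^2$ of $\mathbb R^{2n}$-valued functions of $x$. Its adjoint is
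$$\iota^*L=\mathbb E_x[x_1\otimes\dots\otimes x_{q-1}\otimes L(x)].$$

Write $(\iota G)(x)=J_0(x)g$. Let $\Pi(x)$ project onto the eigenspaces of $J_0(x)J_0(x)^{\mathsf T}$ with eigenvalue above $\lambda$. Since $\mathbb E\|J_0(x)\|_2^2\le\tau$,
$$\mathbb E\|\Pi(x)\|_2^2=\mathbb E\operatorname{rank}\Pi(x)\le\tau/\lambda. \tag{3}$$
Define the deterministic operator
$$R=\iota^*\Pi\iota=\mathbb E\big[x_1x_1^{\mathsf T}\otimes\dots\otimes x_{q-1}x_{q-1}^{\mathsf T}\otimes\Pi(x)\big].$$
It satisfies $0\le R\le\mathbb I$.

We have $(\mathbb I-R)G=\iota^*L$, where $L(x)=J(x)g$ and $J=\Pi^\perp J_0$. The field $L$ is a $\tau$-Gaussian in $L^2$, and $\|J(x)\|^2\le\lambda$. In each $x_i$, the function $J_0$ is odd and $\Pi$ is even, so $J$ is odd. Lemma 3 below gives
$$\mathbb E\sup_{F\in\mathcal F}\langle F,(\mathbb I-R)G\rangle\lesssim\sqrt\lambda+\tau^{1/4}m^{1/8}. \tag{4}$$

Next, substitute $x_ix_i^{\mathsf T}=\mathbb I+(x_ix_i^{\mathsf T}-\mathbb I)$ in $R$. This gives a sum over sets of slots,
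$$R=\sum_{S\ni q}R_S\otimes\mathbb I_{S^c},\qquad R_S=\mathbb E\Big[\bigotimes_{i\in S\setminus\{q\}}(x_ix_i^{\mathsf T}-\mathbb I)\otimes\Pi(x)\Big].$$
The matrices $x_ix_i^{\mathsf T}-\mathbb I$ are independent and centered. As random vectors, they have covariance at most twice the identity. Testing $R_S$ against a unit tensor and using Cauchy–Schwarz with (3), we obtain
$$\|R_S\|_2^2\le2^{q-1}\tau/\lambda. \tag{5}$$

*Treating all slots.* Put $G_0=G$. For $i=1,\dots,q$, let $R^{(i)}$ be the operator constructed for slot $i$ from the $\tau$-Gaussian $G_{i-1}$, and put $G_i=R^{(i)}G_{i-1}$. Then
$$G=G_q+\sum_{i=1}^q(\mathbb I-R^{(i)})G_{i-1}. \tag{6}$$

Suppose two operators act on sets of slots $S$ and $S'$. Their product, as an operator on $S\cup S'$, has Hilbert–Schmidt norm at most the product of their Hilbert–Schmidt norms. This is Cauchy–Schwarz on the contracted indices.

Expand $R^{(q)}\cdots R^{(1)}$ into $2^{q(q-1)}$ terms. In each term the $i$-th set contains slot $i$, so the sets cover all slots and no identity factor remains. By (5),
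$$\|R^{(q)}\cdots R^{(1)}\|_2^2\lesssim(\tau/\lambda)^q.$$
Take $\lambda$ to be a sufficiently large constant times $\tau^{1-1/q}$. Then $G_q$ is a $\tau/2$-Gaussian. Applying (4) to the other terms of (6) proves (2). ∎

**Lemma 3.** Let $L(x)=J(x)g$ be a $\tau$-Gaussian in $L^2$. Suppose $J$ is odd in each $x_i$ and $\|J(x)\|^2\le\lambda$ for all $x$. Then
$$\mathbb E_g\sup_{F\in\mathcal F}\langle F,\iota^*L\rangle\lesssim\sqrt\lambda+\tau^{1/4}m^{1/8}.$$

*Proof.* Take fresh standard Gaussians $z_1,\dots,z_{K-1}$, and set
$$s_j=\frac{x_{2j-1}+x_{2j}}{\sqrt2},\qquad y_j=\frac{s_j+z_j}{\sqrt2},\qquad v=x_{q-1}.$$
The vectors $y_1,\dots,y_{K-1},v$ are independent standard Gaussians. By (1), the matrix
$$F_y=F(y_1,y_1,\dots,y_{K-1},y_{K-1},\cdot,\cdot)$$
is positive semidefinite, and $\mathbb E\operatorname{Tr}F_y\le1$. Define $\tilde J(y,v)=\mathbb E[J(x)\mid y,v]$ and $\tilde L=\tilde Jg$. By convexity, $\|\tilde J\|^2\le\lambda$.

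Fix $g$ and expand $F_y$ multilinearly in $\mathbb E[v^{\mathsf T}F_yL(x)]$. Since $L$ is odd in each variable, only terms containing each of $x_1,\dots,x_{q-2}$ exactly once survive. Each pair of slots contributes a factor $2\cdot\frac14$. Therefore
$$\langle F,\iota^*L\rangle=2^{K-1}\,\mathbb E_{y,v}[v^{\mathsf T}F_y\tilde L]\le2^{K-1}\sqrt{Q_F},\qquad Q_F=\mathbb E_{y,v}[\tilde L^{\mathsf T}F_y\tilde L]. \tag{7}$$
The inequality is Cauchy–Schwarz for the positive form $F_y$, together with $\mathbb E\,v^{\mathsf T}F_yv\le1$. Positivity also gives
$$\mathbb E_gQ_F=\mathbb E_{y,v}\operatorname{Tr}(F_y\tilde J\tilde J^{\mathsf T})\le\lambda. \tag{8}$$

It remains to control $Q_F-\mathbb E_gQ_F$ uniformly in $F$. The function $\tilde L$ is obtained from $\mathbb E[L\mid s,v]$ by the Gaussian noise operator with correlation $2^{-1/2}$. It is therefore smooth in $y$, with bounded derivatives. This operator multiplies the Hermite component of degree $h$ by $2^{-h/2}$. Taking the full tensor of derivatives of order $t$ multiplies the squared $L^2$ norm of that component by at most $h^t$, and distinct components stay orthogonal. Since $\sup_h h^t2^{-h}<\infty$, the map $L\mapsto\mathsf D\tilde L$ has norm $O(1)$ on $L^2$ for every tensor $\mathsf D$ of $y$-derivatives of order at most $q$. Thus $\mathsf D\tilde L$ is a constant multiple of a $\tau$-Gaussian.

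Gaussian integration by parts gives
$$\mathbb E[y_{j,a}y_{j,b}\,\varphi]=\mathbb E[(\delta_{ab}+\partial_{j,a}\partial_{j,b})\varphi].$$
Apply this for each $j\le K-1$, and then use the product rule. This writes $Q_F$ as a sum of $5^{K-1}$ terms of the form
$$\big\langle F',\ \mathbb E_{y,v}[\mathsf D\tilde L\otimes\mathsf D'\tilde L]\big\rangle .$$
In each term, $F'$ is obtained from $F$ by tracing a fixed set of pairs and reordering the remaining slots. As $F$ varies, $F'$ stays in a space of dimension at most $m$. By Lemma 1, $\|F'\|_2\lesssim1$.

Let $X$ be the matrix whose rows are the components of $\mathsf D\tilde L$, written in an orthonormal basis of scalar functions of $(y,v)$. Define $Y$ from $\mathsf D'\tilde L$ in the same basis. Finitely many basis functions suffice, since $g$ is finite-dimensional. The term above equals $\langle F',XY^{\mathsf T}\rangle$. Lemma 2 now gives
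$$\mathbb E_g\sup_F|Q_F-\mathbb E_gQ_F|\lesssim\tau^{1/2}m^{1/4}.$$
Combine this with (7), (8) and Jensen's inequality. ∎

## Appendix C: Observable Number Lower Bound

**Theorem 1(i)** ($K$ parties)**.** If $M\le c_1k^\gamma$, then with probability at least $1-e^{-c_1k}$ some separable state has the same $M$ expectation values as $\rho$. In that event $C(\rho)\ge0$.

*Proof.* We may assume $M\ge1$, so $m=\dim V\le2M$. Write $w=w(\mathcal W_V)$. By Theorem 2, for any fixed $0<\delta<1$ we can choose $c_1$ so that
$$w\le\delta\sqrt k,\qquad m^{3/4}\le\delta k. \tag{9}$$

Suppose no separable state matches $\rho$. Hyperplane separation gives $W\in V$ that is nonnegative on separable states and negative on $\rho$. Its trace is positive by Lemma 1, so we may normalize it to $1$. It therefore suffices to prove that, with the stated probability,
$$\operatorname{Tr}(WZZ^\dagger)\ge0\quad\text{for all }W\in\mathcal W_V\text{ with }\operatorname{Tr}W=1. \tag{10}$$
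All suprema below are over $\mathcal W_V$, which contains $0$.

*The expected deviation.* Let $Z'$ be an independent copy of $Z$. The matrices $X=(Z'+Z)/\sqrt2$ and $Y=(Z'-Z)/\sqrt2$ are independent and standard. By Jensen's inequality,
$$\mathbb E\sup_W\operatorname{Tr}W(k\mathbb I-ZZ^\dagger)\le\mathbb E\sup_W\operatorname{Tr}W(Z'Z'^\dagger-ZZ^\dagger)=2\,\mathbb E\sup_W\operatorname{Re}\operatorname{Tr}(X^\dagger WY).$$

Let $A_1,\dots,A_m$ be an orthonormal basis of $V$. The operator $\Sigma=\sum_\alpha A_\alpha^2$ has trace $m$. Let $\Pi$ project onto its eigenspaces with eigenvalue above $\sqrt m$, so that $\operatorname{rank}\Pi\le\sqrt m\le k$. We split $W=\Pi W+\Pi^\perp W$.

For the first part, condition on $X$. Sudakov–Fernique gives
$$\mathbb E\sup_W\operatorname{Re}\operatorname{Tr}(X^\dagger\Pi WY)\le w\,\mathbb E\|\Pi X\|\lesssim w\sqrt k .$$

For the second part, condition on $Y$. The process is the pairing of $W$ with a Gaussian vector in $V$ of covariance $\Gamma/2$, where
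$$\Gamma_{\alpha\beta}=\operatorname{Re}\operatorname{Tr}(Y^\dagger A_\alpha\Pi^\perp A_\beta Y).$$
We have $\mathbb E\Gamma\le k\mathbb I$. The fluctuation $\Xi=\Gamma-\mathbb E\Gamma$ satisfies
$$\mathbb E\|\Xi\|_2^2\le k\sum_{\alpha,\beta}\|A_\alpha\Pi^\perp A_\beta\|_2^2=k\operatorname{Tr}(\Pi^\perp\Sigma\Pi^\perp\Sigma)\le km^{3/2}.$$
Since $\Xi\le k\mathbb I+\Xi^2/(4k)$, we get $\Gamma/2\le k\mathbb I+\Xi^2/(8k)$. Compare with a sum of independent Gaussian vectors having these two covariances. The first contributes $w\sqrt k$. By Lemma 1, the second contributes $O(\|\Xi\|_2/\sqrt k)$. Altogether, using (9),
$$\mathbb E\sup_W\operatorname{Tr}W(k\mathbb I-ZZ^\dagger)\lesssim w\sqrt k+m^{3/4}\lesssim\delta k. \tag{11}$$

*A bound on $\|WZ\|_2$.* For a fixed matrix $B$ and $2^j\ge k$, concentration gives
$$\Pr\big[\|BZ\|_2>5\cdot2^{j/2}\|B\|_2\big]\le e^{-16\cdot2^j}.$$
Take the sets $\mathcal S_j$ given by the majorizing measure theorem for $\mathcal W_V$, and choose $j_0$ with $k\le2^{j_0}<2k$. Apply this estimate to all elements of $\mathcal S_{j_0}$, and to all elements of $\mathcal S_j-\mathcal S_{j-1}$ for $j>j_0$. The total failure probability is below $1/4$. Telescoping $W$ along its nearest points in these sets gives
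$$\sup_W\|WZ\|_2\lesssim\sqrt k+w\lesssim\sqrt k. \tag{12}$$

*Amplification.* Choose $\delta$ small. By (11) and Markov's inequality, the supremum in (11) is at most $k/2$ with probability at least $3/4$. So this bound and (12) hold together on a set $\mathcal G$ of probability at least $1/2$.

Let $Z\in\mathcal G$ and $\|H\|_2\le\varepsilon\sqrt k$. For $W\in\mathcal W_V$ of trace one, (12) and Lemma 1 give
$$\operatorname{Tr}W(Z+H)(Z+H)^\dagger\ge\frac k2-O(\varepsilon k)-O(\varepsilon^2k).$$
This is positive for a small constant $\varepsilon$. Hence (10) holds on the $\varepsilon\sqrt k$-neighborhood of $\mathcal G$, which has probability at least $1-e^{-\varepsilon^2k}$. Decrease $c_1$ so that $c_1\le\varepsilon^2$. ∎

## Appendix D: Sample Complexity Lower Bound

Write $\mathsf F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity.

*Proof of Theorem 3(i).* Let $\sigma$ be the state given by Lemma 4 below, with $m\le M+1$. Then $C(\sigma)=C(\mathbb I/d)\ge0$. A test as in Definition 3 must therefore distinguish $\rho$ from $\sigma$, so
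$$\frac13\le\frac12\|\rho^{\otimes T}-\sigma^{\otimes T}\|_1\le\sqrt{1-\mathsf F^{2T}}\le\sqrt{2T(1-\mathsf F)}. \tag{13}$$
Thus $T\ge dk/[1800(m+u)]$. ∎

*Proof of Corollary 1.* Let $V$ be the span of the POVM elements. It contains $\mathbb I$. The law of the transcript depends only on the expectation values of operators in $V$.

If $M\le c_1k^{4/3}$, Appendix C bounds the average acceptance probability by $1/3+e^{-c_1k}$. This is impossible for large $k$, and the first claim is trivial for bounded $k$.

The state $\sigma$ of Lemma 4 gives the same transcript law as the separable state $\mathbb I/d$. Choose it to maximize the fidelity. Integrating the tail bound in that lemma gives $\mathbb E(1-\mathsf F)\lesssim M/(dk)$. Inequality (13) holds on average over $\rho$, and Jensen's inequality gives $MT\gtrsim dk$. ∎

**Lemma 4.** Let $\mathbb I\in V$, $\dim V=m$ and $u>0$. With probability at least $1-3e^{-u}$, there is a state $\sigma$ with $\sigma-\mathbb I/d\perp V$ and
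$$1-\mathsf F(\rho,\sigma)\le\frac{100(m+u)}{dk}.$$

*Proof.* We may assume $u\le dk/2$, since otherwise the claim is trivial. Let $\mathsf F_*$ be the largest fidelity of such a state with $\rho$.

*Duality.* Alberti's formula [18] states that
$$2\mathsf F(\rho,\sigma)=\inf_{X>0}\big(\operatorname{Tr}\rho X^{-1}+\operatorname{Tr}\sigma X\big).$$
The minimax theorem lets us exchange this infimum with the maximum over $\sigma$. Since $\mathbb I/d$ is strictly feasible, semidefinite duality gives
$$\max_\sigma\operatorname{Tr}\sigma X=\min\{\operatorname{Tr}X'/d:\ X'\in V,\ X'\ge X\}.$$
As $X'^{-1}\le X^{-1}$, it follows that
$$2\mathsf F_*=\inf_{X\in V,\ X>0}\big(\operatorname{Tr}\rho X^{-1}+\operatorname{Tr}X/d\big).$$

For $Y\in V$ with $Y>-\mathbb I$, define
$$\phi(Y)=\operatorname{Tr}\big[ZZ^\dagger\big((\mathbb I+Y)^{-1}-\mathbb I\big)\big]+k\operatorname{Tr}Y .$$
This function is convex, and $\phi(0)=0$. Put $r=\|Z\|_2^2$. Rescaling $X$ shows that
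$$\inf\phi=2\sqrt{r\,dk}\;\mathsf F_*-r-dk\le-2\sqrt{r\,dk}\,(1-\mathsf F_*).$$
By a Chernoff bound, $r\ge dk/4$ except with probability $e^{-dk/2}\le e^{-u}$. Set $s=200(m+u)$. It now suffices to prove $\inf\phi\ge-s/2$ with probability at least $1-2e^{-u}$. Since $\phi(Y)\ge2\phi(Y/2)$, we need only show that $\phi\ge-s/4$ on
$$\Omega=\{Y\in V:Y\ge-\mathbb I/2\}.$$

*One point.* Define $\Psi(Y)=k\operatorname{Tr}[Y^2(\mathbb I+|Y|)^{-1}]$. It is even and convex, and $\Psi(tY)\ge t^2\Psi(Y)$ for $0\le t\le1$.

Fix $Y\in\Omega$ and list its eigenvalues $y_i$, each repeated $k$ times. Then $\phi(Y)=\sum_i(a_ie_i+y_i)$. Here the $e_i$ are independent exponential variables of mean one, and $a_i=-y_i/(1+y_i)\in[-1,1]$. Therefore
$$\mathbb E\phi=\sum_i\frac{y_i^2}{1+y_i}\in[\Psi,3\Psi],\qquad\sum_ia_i^2\le2\,\mathbb E\phi.$$
Using $\mathbb Ee^{\theta(e_i-1)}\le e^{\theta^2}$ for $|\theta|\le1/2$, we obtain
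$$\mathbb Ee^{-\phi/4}\le e^{-\Psi/8},\qquad\mathbb Ee^{\phi/4}\le e^{9\Psi/8}.$$

*All points.* We average over shrunken copies of a convex body, a device used by Blum and Kalai [19]. Let $\nu$ be the uniform probability measure on $\mathcal B=\{Y\in\Omega:\Psi(Y)\le s\}$. By Markov's and Jensen's inequalities, with probability at least $1-2e^{-u}$,
$$\int e^{\Psi/8-\phi/4}\,d\nu\le e^u,\qquad\int\phi\,d\nu\le9s. \tag{14}$$

Assume (14), and fix any $Y\in\mathcal B$. For $Y'\in\mathcal B$, put $Y''=0.99Y+0.01Y'$. The map $Y'\mapsto Y''$ sends $\mathcal B$ into itself with Jacobian $100^{-m}$. The first bound in (14) and Jensen's inequality give
$$\int\Big[\tfrac12\Psi(Y'')-\phi(Y'')\Big]d\nu(Y')\le4(u+m\ln100)\le0.1s .$$
Convexity and the second bound in (14) give $\int\phi(Y'')\,d\nu\le0.99\,\phi(Y)+0.09s$. Also,
$$\tfrac{99}{101}Y=\tfrac{100}{101}Y''+\tfrac1{101}(-Y'),$$
so $\Psi(Y'')\ge0.9\Psi(Y)-0.01s$. Combining these three estimates,
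$$0.99\,\phi(Y)\ge0.45\,\Psi(Y)-0.2s.$$

Hence $\phi\ge-s/4$ on $\mathcal B$, and $\phi>0$ at its points with $\Psi=s$. The segment from $0$ to any point of $\Omega\setminus\mathcal B$ contains such a point. By convexity, $\phi>0$ on $\Omega\setminus\mathcal B$ as well. ∎

## Appendix E: Upper Bounds

We prove Theorem 3(ii) for $c_2k^\gamma\le M\le d^2$, with $c_2$ sufficiently large. Taking $M=c_2k^\gamma$ gives Theorem 1(ii), because finite copy cost implies detection. The entanglement of the block below is the phenomenon established in Ref. [3]. We give a direct argument because we need the size of the violation.

*The criterion.* The hypothesis implies $dk\ge\sqrt{c_2}\,k^\gamma$. After replacing $M$ by $\min\{M,dk\}$, we may therefore assume
$$\sqrt{c_2}\,k^\gamma\le M\le\min\{dk,d^2\}.$$
Set
$$\ell=\big\lfloor(M/2^{K+1})^{1/q}\big\rfloor,\qquad D=\ell^K,\qquad b=\lceil D/k\rceil,\qquad\kappa=bk.$$
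Then $\ell\le n$, $D^2=\Theta(M)$ and $D\le\kappa\le k+D$. By increasing $c_2$, we can make $\ell$ as large, and $\kappa\ell/D^2$ as small, as we wish.

Splitting each local space into groups of $\ell$ levels gives $\lfloor n/\ell\rfloor^K\ge\max\{1,d/(2^KD)\}$ orthogonal product blocks. If $b\ge2$, then $b\le2D/k\le d/(2^KD)$. So there are product isometries $E_1,\dots,E_b:(\mathbb C^\ell)^{\otimes K}\to\mathcal H_d$ with orthogonal ranges. Define
$$\Lambda(\rho)=\sum_{j=1}^bE_j^\dagger\rho E_j.$$
Let $C(\rho)$ be minus the distance from $\Lambda(\rho)$ to the cone of separable operators. The map $\Lambda$ preserves separability, so $C$ is an EC with $D^2\le M$ observables.

*The violation.* The matrix $B=\Lambda(ZZ^\dagger)$ is the Gram matrix of $D$ independent standard Gaussian vectors in $\mathbb C^\kappa$. Put
$$\Delta=\frac{B-\kappa\mathbb I}{\sqrt{\kappa D}},\qquad\beta=\max_{a}|\langle a|\Delta|a\rangle|,$$
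where $a$ ranges over product unit vectors. With probability at least $0.99$, all of the following hold.

1. $\|\Delta\|\lesssim1$, by the singular value bound.
2. $\operatorname{Tr}B\le2\kappa D$ and $dk/2\le\|Z\|_2^2\le2dk$, by Chebyshev's inequality.
3. $\|\Delta\|_2^2\ge D/2$. Indeed, $\sum_{i\ne j}|B_{ij}|^2$ has mean $D(D-1)\kappa$. Its variance is $O(D^3\kappa^2)$, since terms with disjoint indices are independent.
4. $\beta\lesssim\sqrt{\ell/D}$. A $1/(4K)$-net in each factor has $e^{O(\ell)}$ points, and the product net determines $\beta$ within a factor of two. For each fixed $a$, $\langle a|B|a\rangle$ is a sum of $\kappa\ge\ell$ independent exponential variables. Bernstein's inequality and a union bound give the claim.

The operator $W=\beta\mathbb I-\Delta$ is nonnegative on separable states, and $\|W\|\lesssim1$. Since $|\operatorname{Tr}\Delta|\le\beta D$,
$$\operatorname{Tr}WB=\beta\operatorname{Tr}B-\kappa\operatorname{Tr}\Delta-\sqrt{\kappa D}\,\|\Delta\|_2^2\le3\beta\kappa D-\tfrac12\sqrt\kappa\,D^{3/2}\le-\tfrac14\sqrt\kappa\,D^{3/2}.$$
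The last step uses the smallness of $\kappa\ell/D^2$.

*The measurement.* The observables $\tilde W=\sum_jE_jWE_j^\dagger$ and $P=\sum_jE_jE_j^\dagger$ commute, and $\tilde W^2\le\|W\|^2P$. The estimates above give
$$\operatorname{Tr}P\rho\le p:=\frac{4\kappa D}{dk},\qquad\operatorname{Tr}\tilde W\rho\le-\mu,\qquad\mu:=\frac{\sqrt\kappa\,D^{3/2}}{8dk}\le p.$$
Measure both observables on each of $T$ copies. Accept if the sample mean of $P$ is at most $2p$ and that of $\tilde W$ is at most $-\mu/2$. By Chebyshev's inequality, $\rho$ is rejected with probability $O(p/(T\mu^2))$.

Now let $C(\sigma)\ge0$, so that $\operatorname{Tr}\tilde W\sigma\ge0$. If $\operatorname{Tr}P\sigma>4p$, the first condition holds with probability at most $1/(Tp)\le p/(T\mu^2)$. Otherwise $\tilde W$ has variance $O(p)$, and the second condition holds with probability $O(p/(T\mu^2))$. Therefore
$$T_C(\rho)\lesssim\frac p{\mu^2}=\frac{256\,dk}{D^2}\lesssim\frac{dk}M.\qquad∎$$

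## Appendix F: Generalization

Appendices B–E were written for any number of parties, and they prove the following.

**Theorem 4.** Fix $K\ge2$, and consider criteria that are nonnegative on the fully separable states of $(\mathbb C^n)^{\otimes K}$. Theorems 1 and 3 hold with $k^{4/3}$ replaced by $k^{2K/(2K-1)}$, and with constants depending only on $K$.

Finally, we return to two parties and let an observable depend on earlier expectation values.

**Proposition 1.** There is a constant $c>0$ such that, for $k\le cd$, a two-round adaptive criterion with $O(k)$ observables has detection probability at least $0.99$.

*Proof.* Let $\ell=\lceil c'\sqrt k\rceil$ for a large constant $c'$. For small $c$ we have $\ell<\sqrt d$. In the first round, read the real and imaginary parts of $\langle ij|\rho^{\mathsf T_B}|00\rangle$ for $1\le i,j\le\ell$.

Put $H=(ZZ^\dagger)^{\mathsf T_B}$. The data determine the direction $\hat v$ of the vector
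$$v=\sum_{i,j=1}^\ell\langle ij|H|00\rangle\,|ij\rangle.$$
In the second round, read the witness $(|\varphi\rangle\langle\varphi|)^{\mathsf T_B}$, where $|\varphi\rangle=|00\rangle-|\hat v\rangle$. Report entanglement if its value is negative. This never happens for a separable state.

Up to a positive factor, the value is
$$\langle00|H|00\rangle+\langle\hat v|H|\hat v\rangle-2\|v\|.$$
The vector $v$ depends only on the rows $(i,0)$ and $(0,j)$ of $Z$ with $i,j\ge1$. Conditional on those rows, each of the first two terms has mean $k$ and variance $k$. Also, $\|v\|^2$ has mean $\ell^2k$ and variance $O(\ell^3k^2)$, as in item 3 of Appendix E. By Chebyshev's inequality, with probability at least $0.99$ the value is at most $62k-\ell\sqrt{2k}$. This is negative for large $c'$. ∎
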